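\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Sig}{\Sigma^p_2}
\newcommand{\Del}{\Delta^p_2}
\newcommand{\Tht}{\Theta^p_2}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\FP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\UP}{\mathrm{UP}^{\mathrm{NP}}}
\newcommand{\pre}{\mathit{prec}}
\newcommand{\jus}{\mathit{just}}
\newcommand{\con}{\mathit{cons}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}

\title{Exact Conditions for Translating\\ into Fail-Safe Default Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study translations, possibly with new variables, of finite
propositional default theories that have extensions. Reiter's logic has
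a polynomial-time translation into a fail-safe regular semantics if and
only if the polynomial hierarchy collapses to $\Del$. This holds whether
the translation preserves only the skeptical consequences or preserves
the extensions one-to-one. With no complexity assumption, we give
one-to-one translations into normal default logic, of polynomial size
from Reiter's logic and in polynomial time from justified logic. For each
pair of five standard default logics we either give a polynomial
one-to-one translation or prove its existence equivalent to an inclusion
between complexity classes.
\end{abstract}

\tableofcontents

\section{Introduction}

In Reiter's default logic \cite{Rei80}, a sequence of legitimate default
applications may lead to no extension. The same can happen in rational
default logic \cite{MT95}. It cannot happen in justified \cite{Luk88} or
constrained \cite{DSJ94} default logic, or when all defaults are normal;
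these logics are called \emph{fail-safe}. Failure is convenient for
encoding problems, because one can generate candidates and kill the wrong
ones \cite{CMMT95}. The following defaults generate the assignments to
$x,y$ and kill $x\wedge y$:
\[
\frac{:x}{x},\quad \frac{:\neg x}{\neg x},\quad
\frac{:y}{y},\quad \frac{:\neg y}{\neg y},\quad
\frac{x\wedge y:\true}{\false}.
\]

Liberatore \cite{Lib07} asked what is lost by giving up failure. He
considered theories that have extensions, under a broad class of
semantics called regular, and his answer has two parts. First, every such
theory has a faithful translation of polynomial size into normal default
logic. This translation turns each failing choice into a further copy of
one fixed extension, so it is not one-to-one. Second, a polynomial-time
translation from Reiter's logic into a fail-safe one that preserves the
skeptical consequences implies $\Sig\cap\Pi^p_2=\Del$.

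The closest later work is his study of one-to-one, or \emph{bijective},
translations \cite{Lib14}. It gives such translations of polynomial size
from Reiter's logic into justified and constrained logic, and from
rational into constrained logic. They need a logically strongest
extension as additional input. It also shows that a bijective
polynomial-time translation from Reiter's or rational logic into
justified or constrained logic implies $\Sig\subseteq\Pi^p_2$. Seven
entries of its tables are marked as open.

We strengthen both parts of the original answer. The main device can be
seen on the example. Take one surviving assignment, say
$\sigma=\neg x\wedge\neg y$, and use the normal defaults
\[
\frac{:\sigma\vee\ell}{\sigma\vee\ell}
\quad(\ell=x,\neg x,y,\neg y),
\qquad
\frac{\neg(x\wedge y):\neg\sigma}{\neg\sigma}.
\]
A choice is now tentative, and becomes binding only when the last default
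is applied. A process that has chosen $x$ and $y$ cannot apply that
default. It must go on to make the opposite choices as well, and then it
knows $\sigma$ and nothing else. No trace of the failed attempt is left,
and the three original extensions are obtained once each. The second step
is to let the theory compute $\sigma$ by itself. This yields the
following results, all for theories that have extensions.

\begin{enumerate}
\item Given \emph{any} one extension, a Reiter theory can be translated
bijectively into a \emph{normal} theory in polynomial time. For every
regular semantics, the same holds with a constrained theory as the result
(Theorem~\ref{th:size}).

\item A class of theories under a regular semantics has a faithful
polynomial-time translation into normal default logic exactly when one
extension of each member can be found in polynomial time with an NP
oracle (Theorem~\ref{th:criterion}). In particular, every fail-safe
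regular semantics has such a translation.

\item A polynomial-time translation from Reiter's logic into a fail-safe
regular semantics that preserves the skeptical consequences implies
$\PH=\Del$. Conversely, this collapse gives bijective polynomial-time
translations from all regular semantics into normal default logic
(Theorem~\ref{th:main}). The conclusion $\PH=\Del$ is therefore optimal.

\item Each of the seven open entries of \cite{Lib14} is equivalent to
$\Sig=\UP$ or to its nonuniform version (Theorem~\ref{th:bij}). We do not
decide these two statements.
\end{enumerate}

We also show that normal defaults without preconditions suffice for
faithful translations of polynomial size. For this smaller target, a
polynomial-time translation from Reiter's logic exists exactly when
$\PH=\Tht$ (Theorems~\ref{th:super} and~\ref{th:theta}).

\section{Definitions}

\subsection{Default Logics}

We follow the operational presentation \cite{AS94,FM94} in the form used
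in \cite{Lib07}. A default $d=\frac{\alpha:\beta}{\gamma}$ consists of
three propositional formulae: the precondition $\pre(d)=\alpha$, the
justification $\jus(d)=\beta$ and the consequence $\con(d)=\gamma$. An
omitted precondition is $\true$. The default is \emph{normal} if
$\beta=\gamma$, and we then also write it as $\alpha\Rightarrow\gamma$.
It is \emph{supernormal} if moreover $\alpha=\true$. A theory
$T=\langle D,W\rangle$ has a finite set $D$ of defaults and a consistent
background formula $W$.

For a sequence $\Pi$ of distinct defaults of $D$, let
\[
K(\Pi)=W\wedge\bigwedge_{d\in\Pi}\con(d),
\qquad
J(\Pi)=K(\Pi)\wedge\bigwedge_{d\in\Pi}\jus(d).
\]
We call $\Pi$ a \emph{process} if $K(\Pi)$ is consistent and
$K(\Pi')\models\pre(d)$ for every prefix $\Pi'\cdot d$ of $\Pi$. A
semantics says which processes are \emph{successful} and which are
\emph{closed}. A process with both properties is \emph{selected}, and the
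deductive closure $\Cn(K(\Pi))$ is then an \emph{extension}. A formula is
a skeptical consequence if it belongs to all extensions, and a credulous
one if it belongs to some.

A process is locally successful if $K(\Pi)\wedge\jus(d)$ is consistent
for each $d\in\Pi$, and globally successful if $J(\Pi)$ is consistent.

\begin{description}
\item[Reiter:] success is local. A process $\Pi$ is closed if no
$d\notin\Pi$ has $K(\Pi)\models\pre(d)$ and $K(\Pi)\wedge\jus(d)$
consistent.
\item[Rational:] success is global. A process $\Pi$ is closed if no
$d\notin\Pi$ has $K(\Pi)\models\pre(d)$ and $J(\Pi)\wedge\jus(d)$
consistent.
\item[Justified, constrained:] success is local and global, respectively.
A process $\Pi$ is closed if no $\Pi\cdot d$ is a successful process.
\end{description}

Suppose that each justification entails the corresponding consequence.
For a process $\Pi$ and $d\notin\Pi$, the sequence $\Pi\cdot d$ is then a
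globally successful process exactly when $K(\Pi)\models\pre(d)$ and
$J(\Pi)\wedge\jus(d)$ is consistent. Rational and constrained logic
therefore agree on such theories. On normal theories
$J(\Pi)\equiv K(\Pi)$, and all four semantics agree. Their common
restriction is \emph{normal default logic}.

\begin{definition}
A semantics is \emph{regular} if the empty process is successful,
prefixes of successful processes are successful, and success and closure
are decidable in $\Del$. It is \emph{fail-safe} if every successful
process is a prefix of a selected one.
\end{definition}

We have kept only the consequences of regularity that we need: every
semantics that is regular in \cite{Lib07} is regular here. The five
logics above are regular. Normal, justified and constrained logic are
fail-safe.

\subsection{Translations}

Two formulae are \emph{var-equivalent} on $X$ if they have the same
consequences over $X$, that is, if their models have the same
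restrictions to $X$ \cite{LLM03}. Let a translation map $T$, whose
variables are $X$, to $T'$, which may have further variables. It is

\begin{description}
\item[consequence-preserving] if $T$ and $T'$ have the same skeptical
consequences over $X$;
\item[faithful] if every extension of either theory is var-equivalent on
$X$ to an extension of the other;
\item[bijective] if it is faithful and each extension of $T$ is
var-equivalent on $X$ to only one extension of $T'$.
\end{description}

Each condition implies the preceding one. A translation is
\emph{polysize} if it is computable and its output has polynomial size.
We write $\FP$ for the functions computable in polynomial time with a
satisfiability oracle, and $\Del$ for the corresponding class of
languages. The class $\Tht$ allows only logarithmically many queries or,
equivalently, polynomially many nonadaptive ones \cite{Hem89,BH91}. Since
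$\Del$ and $\Tht$ are closed under complement, each equals $\PH$ as soon
as it contains $\Sig$. We use the following statements.

\begin{description}
\item[(D)] $\PH=\Del$.
\item[(U)] $\Sig=\UP$. Explicitly, for each $L\in\Sig$ there are a $\Del$
predicate $R$ and a polynomial $p$ such that the number of
$w\in\{0,1\}^{p(|u|)}$ with $R(u,w)$ is one if $u\in L$ and zero
otherwise.
\item[(NU)] The same as (U), except that $R$ also receives an advice
string of polynomial length that depends only on $|u|$. Nothing is
required of $R$ on other advice strings.
\end{description}

Clearly (D) implies (U), which implies (NU). Table~\ref{tab} collects our
results on the five logics.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
From $\backslash$ to & Normal, justified & Constrained & Reiter & Rational\\
\hline
Normal, justified & yes / yes & yes / yes & yes / yes & yes / yes\\
Constrained & (U) / (NU) & yes / yes & (U) / (NU) & yes / yes\\
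Reiter & (D) / yes & (D) / yes & yes / yes & yes / yes\\
Rational & (D) / (NU) & (D) / yes & (U) / (NU) & yes / yes\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions for a bijective
polynomial-time / polysize translation of the theories that have
extensions. For faithful or consequence-preserving translations, replace
(U) and (NU) by ``yes''.}
\label{tab}
\end{table}

\subsection{Theories Having No Extensions}

Under a fail-safe semantics every theory has an extension. As in
\cite{Lib07,Lib14}, we therefore \textbf{require translations to be
correct only on theories that have extensions}. More generally, an
algorithm for a class $\mathcal C$ of theories must be correct only on
$\mathcal C$, and need not recognize $\mathcal C$. By adding a clock, we
assume that time bounds hold on all inputs.

\section{Translations}

We first name extensions by bit strings. We then build theories whose
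extensions match a prescribed set of strings, and apply the construction
to the names of the extensions of a given theory. An assignment is
identified with a bit string and with the conjunction of its literals.

\subsection{Codes of Extensions}

Let $T=\langle\{d_1,\dots,d_m\},W\rangle$ have variables $X$. With new
variables $C=\{c_1,\dots,c_m\}$, put
\[
\Phi_T(C,X)=W\wedge\bigwedge_{i=1}^m(c_i\to\con(d_i)).
\]
The \emph{code} of an extension $E$ is the assignment $c$ that makes
$c_i$ true exactly when $\con(d_i)\in E$. Since $E=\Cn(\Phi_T(c,X))$,
extensions and their codes correspond one-to-one. The \emph{code
language} of a semantics consists of the pairs $(T,c)$ such that $c$ is
the code of an extension of $T$. Pairs are written so that their length
depends only on $T$. A regular semantics is \emph{unambiguous} if its
code language is in $\UP$.

\begin{lemma}\label{le:code}
The code language of a regular semantics is in $\Sig$. For Reiter's,
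justified and normal default logic it is in $\Del$.
\end{lemma}

\begin{proof}
For the first claim, guess a sequence of defaults and check with the
oracle that it is a selected process whose extension has code $c$.

For the second, let $\Pi$ be selected, with extension $E$, and put
\[
G(E)=\{d\in D\mid \pre(d)\in E,\ \con(d)\in E,\ \neg\jus(d)\notin E\}.
\]
Every default of $\Pi$ is in $G(E)$, by local success. A default
$d\in G(E)$ outside $\Pi$ would violate Reiter's closure condition. It
would also violate the justified one, since $K(\Pi\cdot d)\equiv K(\Pi)$.
So $\Pi$ is an ordering of $G(E)$.

Given $c$, compute $G(\Cn(\Phi_T(c,X)))$ and order it by repeatedly
appending a member whose precondition is already entailed. If some
ordering of this set is a process, we never get stuck: the first default
of that ordering that has not been taken is available. Accept if the
result is a selected process whose extension has code $c$. This is
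correct because, in these logics, success and closure of a process do not
depend on its order.
\end{proof}

Thus these three logics are unambiguous, and under (U) so is every
regular semantics. The next observation is from \cite{Lib07}.

\begin{lemma}\label{le:greedy}
Under a fail-safe regular semantics, a selected process can be found in
$\FP$.
\end{lemma}

\begin{proof}
A successful process that is not closed is a proper prefix of a selected
one, so some default can be appended to it without losing success. Start
from the empty process and append such defaults until it is closed.
\end{proof}

\subsection{Simulation of Guess and Check}

\begin{definition}
A \emph{specification} is a pair of formulae $\theta(C,V,Y)$ and
$\Phi(C,X)$, with $C,V,Y,X$ pairwise disjoint. An assignment $c$ to $C$
is a \emph{solution} if $\theta(c,v,Y)$ is valid for some assignment $v$
to $V$. We require that $\Phi$ is consistent, and that $\Phi(c,X)$ is
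consistent for each solution $c$. The specification is \emph{plain} if
$V=\emptyset$.
\end{definition}

We want one extension per solution. We begin with the case in which
failure is available. The construction combines the usual encoding of
quantified formulae \cite{Got92} with a device from
\cite[Lemma~3]{Lib14}: a choice is recorded in a justification, and its
consequence is later made vacuous. Below, $a$ is a new variable.

\begin{lemma}\label{le:prone}
Given a specification, take the background $\Phi$ and the defaults
\[
\frac{:\ell}{\ell}\ \ (\ell\text{ a literal over }C),\quad
\frac{:\ell}{a\vee\ell}\ \ (\ell\text{ a literal over }V),\quad
\frac{a\vee\theta:a}{a},\quad
\frac{:\neg a}{\false}.
\]
The rational extensions are exactly the sets $\Cn(\Phi\wedge c\wedge a)$
with $c$ a solution. If the specification is plain, these are also the
Reiter extensions.
\end{lemma}

\begin{proof}
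The last default occurs in no process. For a process $\Pi$, the formula
$J(\Pi)$ is equivalent to the conjunction of $\Phi$, the chosen literals
and, if the third default is in $\Pi$, the variable $a$.

Let $\Pi$ be selected. A model of $J(\Pi)$ satisfies one literal of each
variable in $C\cup V$, and by closure the default of that literal is in
$\Pi$. So the chosen literals form assignments $c,v$, with $\Phi(c,X)$
consistent. Closure with respect to the last default gives
$J(\Pi)\models a$. Hence the third default is in $\Pi$, and
$K(\Pi)\equiv\Phi\wedge c\wedge a$. The formula
$\Phi\wedge c\wedge v\wedge\neg a$ entails all consequences that precede
the third default, and so entails $\theta$. Since $\Phi(c,X)$ is
consistent and has no variable in $Y$, the formula $\theta(c,v,Y)$ is
valid.

Conversely, let $\theta(c,v,Y)$ be valid. The defaults of the literals of
$c$ and $v$ yield $c\wedge(a\vee v)$, which entails $a\vee\theta$. Append
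the third default. Then $J\equiv\Phi\wedge c\wedge v\wedge a$ is
consistent and contradicts all remaining justifications, so the process
is selected.

If $V=\emptyset$, processes contain only normal defaults. Thus
$J\equiv K$, and the two semantics select the same processes.
\end{proof}

The next lemma is the central one. It shows that knowing one solution is
a complete substitute for failure.

\begin{lemma}\label{le:safe}
Let $\sigma$ be a solution of a specification. Take the background $\Phi$
and the defaults
\begin{align}
&\true\Rightarrow\sigma\vee\ell
  &&(\ell\text{ a literal over }C),\label{eq:c}\\
&\frac{:\ell}{\sigma\vee a\vee\ell}
  &&(\ell\text{ a literal over }V),\label{eq:v}\\
&\sigma\vee a\vee\theta\ \Rightarrow\ a\wedge\neg\sigma.\label{eq:a}
\end{align}
The constrained extensions, and also the rational ones, are exactly
$\Cn(\Phi\wedge\sigma)$ and the sets $\Cn(\Phi\wedge c\wedge a)$ with
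$c\neq\sigma$ a solution. If the specification is plain, the theory is
normal.
\end{lemma}

\begin{proof}
The last claim is immediate. Each justification entails the corresponding
consequence, so the two semantics agree. Closure gives the following.
\begin{quote}
$(*)$ If $\Pi$ is selected and $M\models J(\Pi)$, then $\Pi$ contains
every default (\ref{eq:c}) or (\ref{eq:v}) whose justification is true in
$M$.
\end{quote}

Suppose that a selected process $\Pi$ does not contain (\ref{eq:a}). Then
$J(\Pi)$ is equivalent to the conjunction of $\Phi$, some formulae
$\sigma\vee\ell$, and a consistent set of literals over $V$. The formula
$\Phi\wedge\sigma$ is consistent and has no variable in $V$, so $J(\Pi)$
has a model that satisfies $\sigma$. By $(*)$, all defaults (\ref{eq:c})
are in $\Pi$. Their consequences together entail $\sigma$, and $\sigma$
entails all consequences in (\ref{eq:c}) and (\ref{eq:v}). Hence
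$K(\Pi)\equiv\Phi\wedge\sigma$.

This case occurs. Take all defaults (\ref{eq:c}) and the defaults
(\ref{eq:v}) of one assignment $v$. Then
$J\equiv\Phi\wedge\sigma\wedge v$ is consistent and contradicts all
remaining justifications.

Suppose now that a selected process $\Pi$ contains (\ref{eq:a}). Let
$M\models J(\Pi)$, and let $c,v$ be the values of $M$ on $C,V$. Then
$c\neq\sigma$, and $\Phi(c,X)$ is consistent. By $(*)$ and
$M\models J(\Pi)$, the defaults (\ref{eq:c}) and (\ref{eq:v}) in $\Pi$
are exactly those of the literals of $c$ and $v$. Hence
$K(\Pi)\equiv\Phi\wedge c\wedge a$. The formula
$\Phi\wedge c\wedge v\wedge\neg a$ entails all consequences that precede
(\ref{eq:a}). It therefore entails $\sigma\vee a\vee\theta$, and thus
$\theta$. As in Lemma~\ref{le:prone}, $\theta(c,v,Y)$ is valid, so $c$ is
a solution.

Finally, let $c\neq\sigma$ and let $\theta(c,v,Y)$ be valid. The defaults
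of the literals of $c$ and $v$ yield $\sigma\vee(c\wedge(a\vee v))$,
which entails the precondition of (\ref{eq:a}). After appending
(\ref{eq:a}) we have $J\equiv\Phi\wedge c\wedge v\wedge a$. This is
consistent and contradicts all remaining justifications, so the process
is selected.
\end{proof}

\begin{definition}
Let $A$ be a set of assignments to $C$. A theory \emph{represents}
$(A,\Phi)$ if there is a map from its extensions onto $A$ such that an
extension with image $c$ is var-equivalent on $X$ to $\Phi(c,X)$. It does
so \emph{exactly} if the map is also injective.
\end{definition}

The theories of the last two lemmas represent the solutions exactly. We
now let the theory compute $\sigma$. For this we chain copies of the pair
of defaults that performs a consistency test in \cite{Lib07}.

\begin{lemma}\label{le:seed}
Let $f\in\FP$. From a string $u$ and a specification with set of
solutions $A$, one can build in polynomial time a theory with the
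following property: if $f(u)\in A$, it represents $(A,\Phi)$ exactly
under constrained logic. The theory is normal if the specification is
plain.
\end{lemma}

\begin{proof}
We may assume that the machine for $f$ asks exactly $r$ queries, where
$r$ is a fixed polynomial in $|u|$. Let $C=\{c_1,\dots,c_k\}$ and
$N=r+k$. Let $b^*_1,\dots,b^*_r$ be the oracle answers on input $u$, and
$b^*_{r+1},\dots,b^*_N$ the first $k$ output bits.

Given the earlier bits, the condition $b^*_j=1$ is an NP predicate: run
the machine with the given answers, and either guess a model of the next
query or read the output bit. The Cook--Levin construction therefore
gives, in polynomial time, formulae $\psi_j(b_1,\dots,b_{j-1},U_j)$ such
that $\psi_j(b^*_1,\dots,b^*_{j-1},U_j)$ is satisfiable exactly when
$b^*_j=1$. Here the $b_j$ are new variables and the $U_j$ are new,
pairwise disjoint alphabets.

Take new variables $t_1,\dots,t_N$ and put $t_0=\true$. The background is
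$\Phi$. For $j=1,\dots,N$, stage $j$ consists of the defaults
\[
t_{j-1}\Rightarrow t_j\wedge b_j\wedge\psi_j,
\qquad
t_{j-1}\wedge\neg\psi_j\Rightarrow t_j\wedge\neg b_j.
\]
Add the defaults (\ref{eq:c})--(\ref{eq:a}), with $t_N$ conjoined to each
precondition and with $\sigma$ replaced by
$\bigwedge_{i=1}^k(c_i\leftrightarrow b_{r+i})$.

Assume $f(u)\in A$. We show by induction that, for $j\le N$, the $j$-th
default of every selected process is the default of stage $j$ that gives
$b_j$ the value $b^*_j$. After $j-1$ such steps, $K$ is equivalent to the
conjunction of $\Phi$, of $t_i$ and the correct literal on $b_i$ for each
$i<j$, and of satisfiable formulae over distinct alphabets $U_i$ with
$i<j$. It is consistent and does not mention $t_j,\dots,t_N$. So the
preconditions of later stages and of (\ref{eq:c})--(\ref{eq:a}) are not
entailed. The unused defaults of earlier stages contradict $K$. If
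$b^*_j=1$, the first default of stage $j$ can be appended, and the
precondition of the second is not entailed. If $b^*_j=0$, then
$K\models\neg\psi_j$, so the second can be appended and the first cannot.
By closure, the only available default comes next.

After stage $N$ we have $K\equiv J\equiv\Phi\wedge\kappa$, where $\kappa$
is one fixed consistent formula over the variables $b_j$, $t_j$ and
$U_j$. It determines $t_N$ and all the $b_j$, and no other variable of
$\kappa$ occurs in the modified defaults (\ref{eq:c})--(\ref{eq:a}).
Substituting these values gives the defaults of Lemma~\ref{le:safe} for
$\sigma=f(u)$. The extensions are therefore those of that lemma, each
conjoined with $\kappa$.
\end{proof}

Specifications are obtained from oracle computations by a standard
argument.

\begin{lemma}\label{le:cook}
Let $R(u,z)$ be a $\Del$ predicate. From $u$ and a length $k$ in unary,
one can build in polynomial time a formula $\theta(Z,Z',Y)$ with $|Z|=k$
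and the following property. If $R(u,z)$ holds, exactly one $z'$ makes
$\theta(z,z',Y)$ valid, and it is computable from $(u,z)$ in $\FP$.
Otherwise no $z'$ does.
\end{lemma}

\begin{proof}
Let $z'$ list the oracle answers in the run on $(u,z)$, together with the
lexicographically least model of each satisfiable query. Use fields of
fixed polynomial width and set unused bits to zero. This string is
computable in $\FP$.

A string is this list for an accepting run exactly when the following
hold: it is well formed; the run with the listed answers accepts; each
listed model satisfies its query and no smaller assignment does; and each
query answered negatively has no model. Indeed, by induction along the
run these conditions force all answers and models to be the right ones.
They form a coNP predicate of $(u,z,z')$. Apply the Cook--Levin
construction to its complement and negate the result.
\end{proof}

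\begin{theorem}\label{th:sim}
Let a formula $\Phi_u(C,X)$, its alphabets, and a length $p_u$ in unary
be computable from $u$ in polynomial time. Let $R$ be a $\Del$ predicate,
let $f\in\FP$, and put
\[
A_u=\{c\mid R(u,c,w)\text{ for some }w\in\{0,1\}^{p_u}\}.
\]
From $u$ one can build four theories in polynomial time, with the
following properties whenever $A_u\neq\emptyset$ and $\Phi_u(c,X)$ is
consistent for all $c\in A_u$.
\begin{enumerate}
\item The first represents $(A_u,\Phi_u)$ exactly under rational logic.
The second represents it under Reiter's logic.
\item If $f(u)\in A_u$, the third represents it exactly under constrained
logic, and the fourth is normal and represents it.
\item If no $c$ has two witnesses $w$, the representations by the second
and the fourth theory are exact too.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:cook} with $z=(c,w)$, and pair $\theta$ with $\Phi_u$
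in two ways. If the variables for $w$ and $z'$ are taken as $V$, the set
of solutions is $A_u$. If they are instead added to $C$, the
specification is plain, and its solutions $(c,w,z')$ correspond
one-to-one to the pairs $(c,w)$ with $R(u,c,w)$. Lemma~\ref{le:prone}
gives the first two theories.

For the other two, first replace $R$ with the $\Del$ predicate
\[
R'(u,c,w)\iff
\bigl(c=f(u)\text{ and }w=0^{p_u}\bigr)\text{ or }
\bigl(c\neq f(u)\text{ and }R(u,c,w)\bigr).
\]
If $f(u)\in A_u$, this leaves $A_u$ unchanged and preserves uniqueness of
witnesses. Now $f(u)$ is a solution of the first specification. The plain
one has a solution $(f(u),0^{p_u},z')$, which is computable from $u$ in
$\FP$. Apply Lemma~\ref{le:seed} to both.
\end{proof}

\subsection{Faithful and Bijective Translations}

Let $A$ be the set of codes of the extensions of $T$. A theory that
represents $(A,\Phi_T)$ is a faithful translation of $T$. If it does so
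exactly, the translation is bijective.

\begin{theorem}\label{th:size}
The following hold for the theories that have extensions under a regular
semantics $S$.
\begin{enumerate}
\item There are a bijective polynomial-time translation into rational
logic and a faithful one into Reiter's logic.
\item A bijective translation into constrained logic and a faithful one
into normal default logic can be computed in polynomial time from $T$ and
the code of any one extension. In particular, they exist as polysize
translations.
\item If $S$ is unambiguous, as Reiter's and justified logic are, the
translations into Reiter's and normal logic can be made bijective.
\item If \textup{(NU)} holds, there is a bijective polysize translation
into normal default logic.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:code}, the code language has the form
$\exists w\,R(T,c,w)$, with $R$ in $\Del$ and $w$ of polynomial length.
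If $S$ is unambiguous, choose $R$ with unique witnesses. Apply
Theorem~\ref{th:sim} with $\Phi_T$. For the first claim take $u=T$. For
the second take $u=(T,c^0)$, where $c^0$ is the given code, and
$f(u)=c^0$. The third claim follows from the choice of $R$.

For the fourth, take the predicate given by (NU) and $u=(T,c^0,h)$, where
$h$ is correct advice for the length of the pairs $(T,c)$. Both $c^0$ and
$h$ have polynomial length, and both can be found by exhaustive search.
\end{proof}

The only expensive step in the second claim is finding one extension. The
next theorem says that this step cannot be avoided, and that all calls to
an NP oracle can be left to the resulting theory.

\begin{theorem}\label{th:criterion}
Let $\mathcal C$ be any class of theories that have extensions under a
regular semantics $S$. The following are equivalent.
\begin{enumerate}
\item[(a)] A function in $\FP$ maps each $T\in\mathcal C$ to the code of
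one of its extensions.
\item[(b)] $\mathcal C$ has a faithful polynomial-time translation into
normal default logic.
\item[(c)] $\mathcal C$ has a bijective polynomial-time translation into
constrained logic.
\item[(d)] $\mathcal C$ has a faithful $\FP$ translation into some
fail-safe regular semantics.
\end{enumerate}
If $S$ is unambiguous, the translation in (b) can be taken bijective. For
every regular $S$, the following are also equivalent to each other.
\begin{enumerate}
\item[(a$'$)] A function in $\FP$ maps each $T\in\mathcal C$ to a model
of one of its extensions.
\item[(b$'$)] $\mathcal C$ has a consequence-preserving polynomial-time
translation into normal default logic.
\item[(d$'$)] $\mathcal C$ has a consequence-preserving $\FP$ translation
into some fail-safe regular semantics.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Use Theorem~\ref{th:sim} as in the previous proof, with $u=T$
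and with the function of (a) as $f$. This gives (b), (c) and the claim on
unambiguous semantics. Each of (b) and (c) implies (d).

Assume (d). Translate $T$ and find a selected process $\Pi$ of the result
by Lemma~\ref{le:greedy}. Then $K(\Pi)$ is var-equivalent on $X$ to an
extension of $T$. The tests $K(\Pi)\models\con(d_i)$, for the defaults
$d_i$ of $T$, give its code. So (a) holds.

For the second group, let $A_T$ be the set of assignments to $X$ that
satisfy some extension of $T$. Membership in $A_T$ is in $\Sig$, and the
skeptical consequences of $T$ over $X$ are the formulae true throughout
$A_T$. Given (a$'$), apply Theorem~\ref{th:sim} to $A_T$, with $C$ a copy
of $X$ and $\Phi=\bigwedge_i(c_i\leftrightarrow x_i)$. This gives (b$'$),
which implies (d$'$).

Given (d$'$), translate $T$, find a selected process $\Pi$ of the result,
and find a model of $K(\Pi)$, all in $\FP$. This model satisfies every
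skeptical consequence of $T$ over $X$. One such consequence is the
disjunction of the formulae $K(\Pi')$ over the selected processes $\Pi'$
of $T$. So the restriction of the model to $X$ is in $A_T$, and (a$'$)
holds.
\end{proof}

By Lemma~\ref{le:greedy}, condition (a) always holds when $S$ is
fail-safe.

\begin{corollary}\label{co:safe}
Every fail-safe regular semantics has a faithful polynomial-time
translation into normal default logic, and a bijective one into
constrained logic. Justified logic has a bijective polynomial-time
translation into normal default logic. If \textup{(U)} holds, so does
constrained logic.
\end{corollary}

\subsection{Translations without Preconditions}

Marek, Treur and Truszczy\'nski \cite{MTT97} showed that every normal
theory has the same extensions as some supernormal theory. With new
variables and without bijectivity, supernormal theories of polynomial
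size suffice for every regular semantics.

\begin{theorem}\label{th:super}
The theories that have extensions under a regular semantics have a
faithful polysize translation into theories whose defaults all have the
form $\true\Rightarrow\ell$, with $\ell$ a literal. If $\PH=\Tht$, there
is such a translation that runs in polynomial time.
\end{theorem}

\begin{proof}
Let $\theta(C,Y),\Phi(C,X)$ be the plain specification for the codes of
$T$, built from $R$ as in the proof of Theorem~\ref{th:sim}. Let $c^0$ be
the lexicographically least code, let $F=\Phi_T(c^0,X)$, and let $e$ be a
new variable. Take the background
\[
\bigl(e\to(\neg\theta\wedge F)\bigr)\wedge(\neg e\to\Phi)
\]
and the defaults $\true\Rightarrow\ell$, where $\ell$ is $e$ or a literal
over $C$. Every solution is consistent with the background, by making $e$
false.

The extensions of a supernormal theory are generated by the maximal sets
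of consequences that are consistent with the background. Here each such
set contains a complete assignment $c$ to $C$, and every solution occurs.
If $c$ is a solution, then $\neg e$ is entailed, and the extension is
var-equivalent on $X$ to $\Phi(c,X)$. Otherwise $e$ is consistent with
$c$ and the background. It then belongs to the set, and the extension is
var-equivalent on $X$ to $F$. So the translation is faithful.

Now assume $\PH=\Tht$. Deciding a given bit of $c^0$ from $T$ is a
problem in $\PH$. Hence $c^0$ is computable in polynomial time from the
answers to nonadaptive satisfiability queries $\psi_1,\dots,\psi_r$,
which we write over new, pairwise disjoint alphabets. Build a circuit
with inputs $b_1,\dots,b_r$ and outputs $O$ that gives $c^0$ on the
correct answers. In the background, replace $F$ with $\Phi_T(O,X)$.
Conjoin the formulae $b_j\to\psi_j$ and the equivalences that define the
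gates, using a new variable per gate. Add the defaults
$\true\Rightarrow b_j$. With the correct answers, every solution is still
consistent with the background.

Take a maximal consistent set of consequences, and a model of this set
and the background. Change the model as follows: give each $b_j$ the
correct answer, satisfy each satisfiable $\psi_j$, recompute the gates
and, if $e$ is true, move $X$ to a model of $F$. No $b_j$ changes from
true to false, so the result still satisfies the set and the background.
By maximality, the set contains $b_j$ for each satisfiable $\psi_j$. The
background makes the other $b_j$ false. So every extension fixes $O=c^0$,
and the previous analysis applies.
\end{proof}

\section{Impossibility of Translations}

We now show that the complexity assumptions in our positive results are
necessary.

\subsection{Consequence-Preserving Translations}

The argument in \cite{Lib07} reads the answer to a decision problem off
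an extension of the translated theory. The input must then have
extensions for both answers, which confines the argument to
$\Sig\cap\Pi^p_2$. We read off a witness instead. A witness can be
checked, so the translation may safely be run on theories that have no
extensions.

\begin{theorem}\label{th:main}
For translations of theories that have extensions, the following are
equivalent.
\begin{enumerate}
\item $\PH=\Del$.
\item Every regular semantics has a bijective polynomial-time translation
into normal default logic.
\item Reiter's logic has a consequence-preserving $\FP$ translation into
some fail-safe regular semantics.
\item Rational logic has a consequence-preserving $\FP$ translation into
some fail-safe regular semantics.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. By Lemma~\ref{le:code}, every regular semantics is unambiguous.
Whether a string is a prefix of the code of an extension of $T$ is a
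$\Sig$ question, hence a $\Del$ one. So a code can be found bit by bit in
$\FP$, and Theorem~\ref{th:criterion} gives 2. Clearly 2 implies 3 and 4.

Assume 3 or 4. By Theorem~\ref{th:criterion}, a function $g\in\FP$ maps
each theory that has extensions, in the logic concerned, to a model of
one of them. We decide the $\Sig$-complete problem of whether
$\exists C\,\forall Y\,\theta$ is true. Let $T_\theta$ be the theory of
Lemma~\ref{le:prone} with $V=\emptyset$ and $\Phi=\true$. In both logics,
its extensions are the sets $\Cn(c\wedge a)$ with $\theta(c,Y)$ valid.

Compute $g(T_\theta)$. Accept if it is an assignment whose restriction
$c$ to $C$ makes $\theta(c,Y)$ valid; this takes one more query. If the
quantified formula is true, then $T_\theta$ has extensions and we accept.
If it is false, we reject whatever $g$ returns. Hence $\Sig=\Del$.
\end{proof}

For supernormal theories the threshold is lower.

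\begin{theorem}\label{th:theta}
The Reiter theories that have extensions have a consequence-preserving
polynomial-time translation into supernormal theories if and only if
$\PH=\Tht$. The same holds for faithful translations.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:super}. For necessity, given
$\exists C\,\forall Y\,\theta$, run the translation on $T_\theta$. Reject
unless the output is a supernormal theory $\langle D',W'\rangle$ with
$W'$ consistent. By binary search, with logarithmically many queries,
find the largest $k$ such that some model of $W'$ satisfies the
consequences of $k$ defaults of $D'$. If a model attains $k$, the
consequences that it satisfies form a maximal consistent set, so it is a
model of an extension.

Ask one more NP query: are there a model of $W'$ attaining $k$, with
values $c$ on $C$, and a separate assignment $y$ such that $\theta(c,y)$
is false? If the quantified formula is false, the answer is yes. If it is
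true, the translation is correct on $T_\theta$. The disjunction of all
$c$ with $\theta(c,Y)$ valid is then a skeptical consequence of both
theories, and the answer is no. Hence $\Sig=\Tht$.
\end{proof}

These two theorems concern skeptical consequences. If $F$ is replaced
with $\true$ in the first construction of Theorem~\ref{th:super}, that
construction runs in polynomial time. The additional extensions then have
only trivial consequences over $X$, so the credulous consequences are
preserved. The remark on credulous reasoning that follows the negative
result in \cite{Lib07} thus does not apply to translations that preserve
credulous consequences alone.

\subsection{Bijective Translations}

It remains to consider the cases in which a faithful translation exists
and bijectivity is the only difficulty. The necessity of (U) in the next
theorem is due to Liberatore \cite{Lib14}. We include it because one
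argument covers both parts.

\begin{theorem}\label{th:bij}
Consider translations of theories that have extensions.
\begin{enumerate}
\item Let the source be constrained or rational logic, and the target be
normal, justified or Reiter's logic. A bijective polysize translation
exists if and only if \textup{(NU)} holds.
\item Let the source be constrained logic and the target be one of the
same three logics, or let the source be rational logic and the target be
Reiter's. A bijective polynomial-time translation exists if and only if
\textup{(U)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
A normal theory has the same extensions in all these logics. Sufficiency
therefore follows from Theorem~\ref{th:size} and Corollary~\ref{co:safe}.

For necessity, let $L\in\Sig$. By the Cook--Levin construction we can
build, in time polynomial in $n$, a specification with $\Phi=\true$ and
$|C|=n+1$ whose set of solutions is
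\[
\{0^{n+1}\}\cup\{1u\mid u\in L,\ |u|=n\}.
\]
Let $T_n$ be the theory of Lemma~\ref{le:safe} with $\sigma=0^{n+1}$. In
both source logics it has extensions. For $|u|=n$, exactly one of them
entails the conjunction of literals $1u$ if $u\in L$, and none does
otherwise. This conjunction uses only variables of $T_n$, so a bijective
translation $T'_n$ of $T_n$ has the same property.

Let $R(u,w)$ say that $w$ is the code of an extension of $T'_n$ that
entails $1u$, padded with zeros to a fixed polynomial length. There is
one such $w$ if $u\in L$, and none otherwise. By Lemma~\ref{le:code}, $R$
is decidable in $\Del$ once $T'_n$ is given. If the translation is
polysize, $T'_n$ serves as advice and (NU) follows. If it runs in
polynomial time, $T'_n$ can be computed from $u$ and (U) follows.
\end{proof}

This completes Table~\ref{tab}. The entries ``yes'' come from
Theorem~\ref{th:size} and Corollary~\ref{co:safe}, the entries (D) from
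Theorem~\ref{th:main}, and the others from Theorem~\ref{th:bij}.

\section{Conclusions}

Among the five logics considered, and for theories that have extensions,
there are just two obstacles to polynomial translations with new
variables. The first is finding one extension. It separates Reiter's and
rational logic from the fail-safe logics, it affects time but not size,
and it disappears exactly when $\PH=\Del$. The second is certifying each
extension in a unique way. It separates constrained and rational logic
from the other three, and it affects only bijective translations.

The results relate to earlier work as follows.

\begin{enumerate}
\item Several entries ``yes'' of Table~\ref{tab} were known for targets
other than normal default logic \cite{DS05,Lib14}. For bijective
polynomial-time translations from Reiter's logic into justified or
constrained logic, the necessity of (D) can also be obtained by combining
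\cite{Lib07} and \cite{Lib14}. Theorem~\ref{th:main} needs only the
preservation of skeptical consequences, and supplies the converse.

\item Janhunen \cite{Jan03} separates normal from general defaults. His
translations are modular and must handle theories without extensions.
Ours process the background together with the defaults, and we make no
claim of modularity.

\item Marek and Remmel \cite{MR03} state a one-to-one encoding of the
accepting computations of an oracle machine by Reiter extensions, which
is close to the Reiter part of Theorem~\ref{th:sim}. The merging of
branches in Lemma~\ref{le:safe} resembles the saturation technique of
Eiter and Gottlob \cite{EG95} for disjunctive programs. Here it is forced
by the closure of processes, and it is used to absorb failures into an
extension that is already present.
\end{enumerate}

We have not shown that (U) or (NU) collapses the polynomial hierarchy,
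which is the kind of evidence against bijective translations sought in
\cite{Lib14}. By Theorem~\ref{th:bij}, that question is equivalent to one
about complexity classes alone. Its analogue one level down, whether
$\mathrm{UP}=\mathrm{NP}$ collapses the hierarchy, is also open
\cite{CCH26}. We also leave open the exact conditions for bijective
translations into supernormal theories.

\end{document}
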